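\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dvp}{\mathcal{D}}

\begin{document}
\title{The Cost of Feedback Latency: Optimal Delay Exponent of Erasure and Block-Fading Channels Near Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hybrid ARQ (HARQ) often has to meet deadlines that are only a few round-trip times (RTT) long. The delay violation probability (DVP) of particular protocols has been analysed in this regime. The optimal delay exponents known for arbitrary codes, however, concern feedback that is absent or has negligible latency. This work treats an RTT equal to a fraction $\theta$ of the deadline. We consider bounded i.i.d.\ arrivals over an i.i.d.\ packet erasure or block-fading channel, with receiver state information, noiseless feedback and arbitrarily many channel uses per slot. For every $0<\theta<1$, we show that the best exponent at which the DVP can decay with the deadline is
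\[
\frac{2C}{V}(1-\theta)\,\eps+\frac{\kappa\,\theta}{(vV^2)^{1/3}}\,\eps^{4/3}+o(\eps^{4/3})
\]
as the gap $\eps$ between the capacity $C$ and the arrival rate tends to zero. Here $V$ and $v$ are explicit variances, and $\kappa\approx0.9067$ is determined by the first zero of the derivative of the Airy function. To first order, feedback latency therefore removes exactly one RTT from the deadline. The converse covers all codes, including nonlinear codes that mix packets. A HARQ scheme with a single retransmission attains both terms. For $\theta\ge1$ the exponent is $O(\eps^2)$.
\end{abstract}

\section{Introduction}
Low-latency services in 5G specify a delay target and a probability with which it may be missed. Retransmissions are the usual way to meet such a requirement, because they spend redundancy only where it is needed. They are effective when the transmitter learns of a loss quickly. In a slotted system, decoding and feedback take several slots, so the round-trip time (RTT) is a sizeable part of the target.

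Moothedath et al.~\cite{source} showed that ignoring these latencies can understate the delay violation probability (DVP) of hybrid automatic repeat request (HARQ) by several orders of magnitude. In their evaluation, the DVP is governed by the ratio of the deadline $d$ to the RTT $\tau$. The reason is that a conventional protocol makes one attempt per RTT, and hence about $d/\tau$ attempts in all.

This raises the question of how much of the loss belongs to the protocol and how much is unavoidable. A transmitter could add redundancy in advance, code across packets, superpose codewords, and adapt all of these to its backlog. We answer the question for long deadlines and loads near capacity, with $\tau$ proportional to $d$.

\subsection{Related Work}
The models in \cite{source} and its sequel \cite{seo} bound the DVP of a given protocol with parallel HARQ processes. Effective capacity \cite{wu} gives the delay exponent of a queue with a given service process. Neither approach gives a limit that applies to all codes.

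Such limits are known at two extremes. Without feedback, the sphere-packing bound limits the fixed-delay exponent of symmetric channels \cite{pinsker,sahai}, and it is quadratic in the gap to capacity. With feedback, Sahai \cite{sahai} proved the uncertainty-focusing bound, which is linear in the gap, and showed that erasure channels attain it. This is the closest earlier work. The schemes in \cite{sahai,sahai2} tolerate a feedback delay that is small relative to the deadline, but the focusing bound itself does not depend on that delay. Joshi et al.~\cite{joshi} study the in-order delivery exponent with a fixed feedback period. Khisti and Draper \cite{khisti} determine the diversity of streaming over fading channels without feedback.

We use several existing ideas. Leong and Ho \cite{leong} spread each message over its decoding window. They also prove a converse without feedback by an entropy induction that applies a different erasure pattern to each message, and our converse shares this feature. For fading channels we use the entropy power argument of Bergmans \cite{bergmans}. Our scheme builds on incremental redundancy \cite{caire}, retransmissions sized by delayed state information \cite{trill}, and superposition over fading \cite{shamai}. Its backlog resembles a risk process with interest on debt \cite{gerber}.

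\subsection{Contributions}
All results concern the model of Section~\ref{sec:model}, with $\tau=\lceil\theta d\rceil$. The deadline tends to infinity first, and the gap $\eps$ to capacity then tends to zero.
\begin{enumerate}
\item We determine the first two terms of the optimal DVP exponent for every $0<\theta<1$. The first term shows that one RTT is subtracted from the deadline. The second has order $\eps^{4/3}$ and an Airy constant, and it is the value of the slots for which feedback comes too late.
\item We prove a converse that depends on the RTT. It assigns a backlog to an arbitrary code and shows that any backlog entering the last RTT grows at compound interest. It holds for every slot length and with full output feedback.
\item We construct a matching HARQ scheme for long slots and state feedback. It retransmits each codeword at most once, however many RTTs fit into the deadline.
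\item We show that the exponent still has order $\eps^{4/3}$ at $\theta=1-\eps^{2/5}$, whereas it is $O(\eps^2)$ for $\theta\ge1$.
\end{enumerate}

Section~\ref{sec:model} gives the model and the problem. Sections~\ref{sec:conv} and~\ref{sec:harq} treat the converse and the scheme. Each sets up a queue, analyses it, and then bounds the DVP. Section~\ref{sec:num} evaluates the constants and Section~\ref{sec:end} concludes.

\section{System Model and Problem Statement}\label{sec:model}
\subsection{System Model}
Each slot has $n$ channel uses. At the end of slot $k\ge1$, a packet $W_k$ of $\lceil na_k\rceil$ independent uniform bits arrives. The sizes $a_k$ are i.i.d.\ in $[0,a_{\max}]$ with mean $r$. This includes constant arrivals and the Bernoulli arrivals of \cite{source}.

Slot $s$ has input $X_s$, output $Y_s$ and state $S_s$. The states are i.i.d.\ and independent of the arrivals. We consider two channels, and define two functions of the state for each.
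\begin{itemize}
\item \emph{Erasure.} Here $X_s\in\{0,1\}^n$. The slot is erased ($S_s=0$) with probability $p\in(0,1)$, and otherwise $S_s=1$ and $Y_s=X_s$. Put $c(S)=g(S)=S$.
\item \emph{Block fading.} Here $X_s\in\mathbb{C}^n$, $\|X_s\|^2\le n$ and $Y_s=\sqrt{S_s}X_s+\mathcal N_s$, with independent standard complex Gaussian noise. The state has any non-constant law on $[0,\infty)$ with finite mean, such as the exponential law of Rayleigh fading. Put $c(S)=\log_2(1+S)$ and $g(S)=S/(1+S)$.
\end{itemize}

The receiver knows the states and the packet sizes. A \emph{code} chooses $X_s$ as an arbitrary function of the packets that have arrived, the feedback $(S_i,Y_i)_{i\le s-\tau}$, and randomness shared with the receiver. The receiver outputs an estimate $\hat W_k$ at the end of slot $k+d$. With the decoding delay $\zeta$ and feedback delay $\delta$ of \cite{source}, we have $\tau=1+\zeta+\delta$, and $d$ is the delay target in slots minus $\zeta$.

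The results depend on
\begin{equation}
C=\E c(S),\qquad \eps=C-r>0,\qquad V=\Var c(S)+\Var a,\qquad v=\frac{\Var g(S)}{(\E g(S))^2}.
\end{equation}
Information is measured in bits. Exponents and divergences use natural logarithms.

\subsection{Problem Statement}
The DVP of a code is $\limsup_{M\to\infty}M^{-1}\sum_{k\le M}\PP(\hat W_k\ne W_k)$. Let $\dvp^*(d,\tau)$ be its infimum over all $n$ and all codes. For $\theta>0$, let $\underline E(\theta)$ and $\overline E(\theta)$ be the lower and upper limits of
\[
-\frac1d\ln\dvp^*(d,\lceil\theta d\rceil)\qquad\text{as }d\to\infty.
\]
Let $\alpha=-1.01879\ldots$ be the largest zero of $\Ai'$. Our goal is to show that, for $0<\theta<1$, both limits equal
\begin{equation}\label{eq:F}
F(\eps,\theta)=\frac{2C}{V}(1-\theta)\,\eps+\frac{\kappa\,\theta}{(vV^2)^{1/3}}\,\eps^{4/3},
\qquad \kappa=\Big(\frac23\Big)^{1/3}\alpha^2,
\end{equation}
up to $o(\eps^{4/3})$. The channel and $a_{\max}$ are fixed throughout. All estimates as $\eps\to0$ are uniform in $\theta$ and in the arrival law. Their constants may depend on auxiliary parameters $X$ and $\sigma$, which are fixed before $\eps$.

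\subsubsection*{Warm-up: Backlog with Interest}
We first motivate \eqref{eq:F} informally. A backlog of up to $C(d-\tau)$ can be sent early enough for feedback to help. Any excess must be sent \emph{blind}, with redundancy chosen in advance. This redundancy adds to the backlog as interest adds to a debt. The relevant scales are
\begin{equation}\label{eq:scales}
B_\tau=\tau\Big(\frac{\eps V}{6v}\Big)^{1/3},\qquad
\Lambda_\tau=\frac{2\eps B_\tau}{V}=\frac{\eps^2\tau^3}{3vB_\tau^2}.
\end{equation}
If an excess $B_\tau x$ bears interest $\eps y/B_\tau$ per slot, the spare capacity falls to $\eps(1-xy)$. Reaching this excess then has exponent $\Lambda_\tau\int(1-xy)\,dx$, and defeating the redundancy has exponent $\Lambda_\tau y^2/2$. The best choice of $y$ makes the sum independent of $x$. The proofs use only \eqref{eq:scales} and the following lemma.

\begin{lemma}\label{lem:airy}
There is a smooth function $y$ on $[0,\infty)$, with $y(0)=y_0:=2^{1/3}|\alpha|$, such that $y$ and $q(x):=1-xy(x)$ are positive and decrease to $0$, and
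\begin{equation}\label{eq:balance}
\int_0^xq+\frac{y(x)^2}{2}=\frac{y_0^2}{2}\qquad(x\ge0).
\end{equation}
\end{lemma}
\begin{proof}
We use the following facts \cite[Ch.~9]{dlmf}. The Airy function satisfies $\Ai''(\xi)=\xi\Ai(\xi)$ and is positive on $[\alpha,\infty)$. As $\xi\to\infty$, it decays faster than every power, and $\varphi:=-\Ai'/\Ai\sim\sqrt\xi$.

We have $\varphi(\alpha)=0$ and $\varphi'=\varphi^2-\xi$. Hence the derivatives of $\varphi$ grow at most polynomially, and
\[
(\Ai^2\varphi')'=-\Ai^2,\qquad(\Ai^2\varphi'')'=2\Ai^2\varphi'^2,\qquad(\Ai^2\varphi''')'=6\Ai^2\varphi'\varphi''.
\]
Integrating from $\xi$ to $\infty$ gives, in turn, $\varphi'>0$, $\varphi''<0$ and $\varphi'''>0$.

Set $x=2^{2/3}\varphi$ and $y=2^{1/3}\varphi'$. Then $x$ increases from $0$ to $\infty$, $y$ starts at $y_0$, and $q=1-2\varphi\varphi'=-\varphi''$. Thus $y$ and $q$ are positive and decreasing. Also $y\,dy/dx=\varphi''=-q$, which gives \eqref{eq:balance}. Finally, $q\to0$ because it is integrable, and $y<1/x$.
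\end{proof}
For $x<0$ we put $y(x)=y_0$ and $q(x)=1$, so that $x^+y(x)=1-q(x)$ everywhere. Note that
\begin{equation}\label{eq:const}
\Lambda_\tau\,\frac{y_0^2}{2}=\frac{\kappa\,\tau\,\eps^{4/3}}{(vV^2)^{1/3}}.
\end{equation}

\section{Converse: Arbitrary Codes}\label{sec:conv}
A general code has no queue, since every transmitted symbol may depend on every packet. We first construct one from mutual informations.

\subsection{Queueing Model}
Fix a code. Let $\omega$ collect all states, packet sizes and shared randomness. Entropies and mutual informations below are evaluated for a fixed $\omega$, so they are functions of $\omega$. Define
\begin{equation}
A_k(s)=c(S_s)-\frac1nI(X_s;Y_s\mid W_{\le k},Y_{<s}),\qquad
\ell_k=\frac1nH(W_k\mid Y_{\le k+d}).
\end{equation}
We read $A_k(s)$ as the capacity of slot $s$ that is either spent on the first $k$ packets or wasted.

\begin{lemma}\label{lem:acc}
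Apart from the shared randomness, $A_k(s)$ depends only on $S_{\le s}$ and $a_{<s}$. Moreover:
\begin{enumerate}
\item[(i)] $0\le A_k(s)\le c(S_s)$;
\item[(ii)] $\sum_{s=k+1}^{k+d}\big(A_k(s)-A_{k-1}(s)\big)\ge a_k-\ell_k$;
\item[(iii)] $A_k(s)$ is nondecreasing in $S_i$ for each $i$ with $s-\tau<i<s$;
\item[(iv)] $A_k(s)/g(S_s)$ is nondecreasing in $S_s>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim follows from causality, and (i) is the capacity bound for one slot.

(ii) The output $Y_s$ depends on the packets and the past only through $X_s$. The chain rule therefore gives
\[
n\big(A_k(s)-A_{k-1}(s)\big)=I(W_k;Y_s\mid W_{<k},Y_{<s}).
\]
This vanishes for $s\le k$. Its sum over $s\le k+d$ is $I(W_k;Y_{\le k+d}\mid W_{<k})\ge n(a_k-\ell_k)$.

(iii) Since $i>s-\tau$, none of $X_1,\dots,X_s$ depends on $(S_i,Y_i)$. Lowering $S_i$ thus replaces $Y_i$ by a degraded version and preserves the joint law of all the other variables up to slot $s$. This cannot decrease the entropy, or differential entropy, of $Y_s$ given $(W_{\le k},Y_{<s})$. The entropy of $Y_s$ given $X_s$ is unchanged. Hence $A_k(s)$ cannot increase.

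(iv) There is nothing to prove for erasures. For fading, let $T=(W_{\le k},Y_{<s})$. The law of $(X_s,T)$ does not depend on $S_s$. Define $\pi(S)\in[0,1]$ by
\[
2^{I(X_s;\sqrt SX_s+\mathcal N\mid T)/n}=1+(1-\pi(S))S.
\]
The conditional entropy power inequality \cite{bergmans} states that $2^{h(U+\mathcal N'|T)/n}\ge2^{h(U|T)/n}+2^{h(\mathcal N')/n}$ for $U\in\mathbb C^n$ and white Gaussian $\mathcal N'$ independent of $(U,T)$. For $0<S<S'$, apply it to $U=\sqrt{S/S'}(\sqrt{S'}X_s+\mathcal N)$, with $\mathcal N'$ of variance $1-S/S'$. It gives
\[
1+(1-\pi(S))S\ge\frac S{S'}\big(1+(1-\pi(S'))S'\big)+1-\frac S{S'},
\]
that is, $\pi(S)\le\pi(S')$. Now $A_k(s)=-\log_2(1-\pi(S_s)g(S_s))$, and $-\log_2(1-\pi g)/g$ is nondecreasing in both $\pi$ and $g$.
\end{proof}

Part (iii) is where latency enters. A transmitter would like to give old packets more capacity after a bad slot. Until the feedback arrives, no code can do so.

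\subsection{Backlog Recursion}
For $\eta,\lambda\ge0$, let $P_{\eta,\lambda}$ be the law of $(a,S)$ whose density with respect to the true law is proportional to
\[
\exp\big(\eta(a-c(S))-\lambda g(S)\big).
\]
Under this law $a$ and $S$ are independent. The likelihood ratios are monotone, so $S$ is stochastically decreasing in $\eta$ and in $\lambda$. Put $\Delta(\eta)=\E_{\eta,0}[a-c(S)]$.

Let $\tau\le d$ and $u=d-\tau$. Fix an index $k_0$, numbers $\eta_s\ge0$, and a nonincreasing sequence $\delta_k\ge0$ for $k\ge k_0$. We test each packet against its own law $Q_k$ of $\omega$. Under $Q_k$ the slots are independent, and slot $s\le k+d$ has law $P_{\eta_s,\lambda_k(s)}$, where
\[
\lambda_k(s)=\delta_k\,(s-k-u)^+.
\]
Later slots and the shared randomness keep their true laws. The channel thus deteriorates linearly over the last RTT of packet $k$. Define the backlog
\begin{equation}\label{eq:Z}
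Z_k=\sum_{s=k+1}^{k+d}\E_{Q_k}A_k(s).
\end{equation}
Each term lies in $[0,C]$ by Lemma~\ref{lem:acc}(i), so $0\le Z_k\le dC$.

\begin{lemma}\label{lem:rec}
Suppose that $\Var_{\eta,\lambda}(g)/\E_{\eta,\lambda}g\ge\Gamma\ge0$ whenever $0\le\eta\le\sup_s\eta_s$ and $0\le\lambda\le\delta_{k_0}\tau$. Then, for $k>k_0$,
\begin{equation}\label{eq:rec}
Z_k\ge Z_{k-1}+\Gamma\delta_k\,(Z_{k-1}-uC)^++\Delta(\eta_k)-\E_{Q_k}\ell_k.
\end{equation}
\end{lemma}
\begin{proof}
We compare the means of $A_{k-1}(s)$ under $Q_{k-1}$ and $Q_k$. They are equal for $s<k+u$, because the two laws agree up to such a slot.

Let $k+u\le s\le k+d-1$. For $k+u\le i\le s$ we have $\lambda_k(i)\le\lambda_{k-1}(i)-\delta_k$. First change the laws of the slots $k+u\le i<s$ from those of $Q_{k-1}$ to those of $Q_k$. These states become stochastically larger, and $i>s-\tau$. By Lemma~\ref{lem:acc}(iii), the mean does not decrease.

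Now change the law of $S_s$, with everything else fixed. Write $A=A_{k-1}(s)$, which vanishes when $g(S_s)=0$. Then
\[
\E_{\eta_s,\lambda}A=\E_{\eta_s,\lambda}[g]\;\tilde\E_\lambda[A/g],
\]
where $\tilde\E_\lambda$ refers to $P_{\eta_s,\lambda}$ reweighted by $g$. The reweighted law is also stochastically decreasing in $\lambda$. By Lemma~\ref{lem:acc}(iv), lowering $\lambda$ does not decrease the second factor. For the first factor,
\[
-\frac{\partial}{\partial\lambda}\ln\E_{\eta_s,\lambda}g=\frac{\Var_{\eta_s,\lambda}(g)}{\E_{\eta_s,\lambda}g}\ge\Gamma.
\]
Therefore $\E_{Q_k}A_{k-1}(s)\ge(1+\Gamma\delta_k)\,\E_{Q_{k-1}}A_{k-1}(s)$.

The first $u$ terms of $Z_{k-1}$ total at most $uC$, so the others total at least $(Z_{k-1}-uC)^+$. Hence
\[
\sum_{s=k}^{k+d-1}\E_{Q_k}A_{k-1}(s)\ge Z_{k-1}+\Gamma\delta_k(Z_{k-1}-uC)^+.
\]
Remove the term $s=k$, which is at most $\E_{Q_k}c(S_k)$, and add the nonnegative term $s=k+d$. Adding the $Q_k$-mean of Lemma~\ref{lem:acc}(ii) gives \eqref{eq:rec}.
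\end{proof}

\subsection{Delay Violation Probability}
A standard change of measure controls the last term of \eqref{eq:rec}.

\begin{lemma}\label{lem:com}
Fix the arrival law, $\theta$, $K<\infty$ and $E<\overline E(\theta)$. There is a sequence of deadlines $d\to\infty$, each with a code and an index $k_0$, with the following property. For $k_0<k\le k_0+Kd$, let $Q_k$ be product laws that change $O(d)$ slots and have per-slot log-likelihood ratios of bounded variance. If $D(Q_k\|\PP)\le dE$ for all these $k$, then $\max_k\E_{Q_k}\ell_k\to0$.
\end{lemma}
\begin{proof}
Take $E<E'<E''<\overline E(\theta)$. For arbitrarily large $d$, some code has DVP at most $e^{-dE''}$. Split its packets into consecutive groups of $\lceil Kd\rceil$. Some group, starting at $k_0+1$, has total error probability at most $2\lceil Kd\rceil e^{-dE''}$. For a packet in this group,
\[
p_k:=Q_k(\hat W_k\ne W_k)\le e^{dE'}\,\PP(\hat W_k\ne W_k)+Q_k\Big(\ln\frac{\mathrm dQ_k}{\mathrm d\PP}>dE'\Big).
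\]
Both terms tend to zero uniformly in $k$, the second by Chebyshev's inequality. Fano's inequality for each $\omega$ and the concavity of the binary entropy $h_2$ give $\E_{Q_k}\ell_k\le(a_{\max}+1)p_k+h_2(p_k)$, whatever the value of $n$.
\end{proof}

\begin{theorem}\label{thm:conv}
As $\eps\to0$, uniformly in $\theta$,
\begin{align}
\overline E(\theta)&\le F(\eps,\theta)+o(\eps^{4/3})&&\text{for }0<\theta\le1,\label{eq:conv}\\
\overline E(\theta)&\le\frac{\eps^2}{2\Var c(S)}+O(\eps^3)&&\text{for }\theta\ge1.\label{eq:conv2}
\end{align}
\end{theorem}
\begin{proof}
For \eqref{eq:conv}, we choose laws $Q_k$ that push the backlog to a level where the interest exceeds $\eps$.

\emph{Choice of the laws.} The joint cumulant generating function of $(a,c(S),g(S))$ is analytic near the origin. Hence $\Delta(\eta)=-\eps+V\eta+O(\eta^2)$ and
\begin{equation}\label{eq:kl}
D(P_{\eta,\lambda}\|P_{0,0})=\tfrac12V\eta^2+\tfrac12\Var(g)\lambda^2+O(\eta\lambda+\eta^3+\lambda^3).
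\end{equation}
Fix $\sigma\in(0,1)$. By Lemma~\ref{lem:airy} there is an $X$ with $(1+\sigma)Xy(X)\ge1+\sigma/2$. Write $B=B_\tau$ and $\Lambda=\Lambda_\tau$. For an arbitrary $k_0$, define
\[
x_{k_0}=-uC/B,\qquad x_k=\min\{X,\;x_{k-1}+\eps q(x_{k-1})/B\}.
\]
Let $k_1$ be the first index with $x_{k_1}=X$. For $k_0<k\le k_1$, choose $\eta_k$ so that
\[
\Delta(\eta_k)=-\eps+2\eps q(x_{k-1})+\eps^2.
\]
Since $q\ge q(X)>0$ here, $\eta_k=(1+O(\eps))\,2\eps q(x_{k-1})/V$. Put $\eta_k=0$ for all other $k$. With $\Gamma_0=\Var(g)/\E g$, put
\[
\delta_k=\frac{(1+2\sigma)\,\eps\,y(x_{k-1})}{\Gamma_0B}\quad(k>k_0),\qquad\delta_{k_0}=\delta_{k_0+1}.
\]
This sequence is nonincreasing, and $\delta_k\tau=O(\eps^{2/3})$. All tilts therefore tend to zero with $\eps$. For small $\eps$, Lemma~\ref{lem:rec} applies with $\Gamma=\Gamma_0(1+\sigma)/(1+2\sigma)$, so that $\Gamma\delta_k=(1+\sigma)\eps y(x_{k-1})/B$.

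\emph{Divergence.} Let $k>k_0$. By \eqref{eq:kl}, a slot $s$ with $k_0<s\le\min(k,k_1)$ contributes
\[
(1+O(\eps))\,\frac{2\eps^2q(x_{s-1})^2}{V}=(1+O(\eps))\,\Lambda q(x_{s-1})\cdot\frac{\eps q(x_{s-1})}{B}
\]
to $D(Q_k\|\PP)$. These terms form a Riemann sum for $\Lambda\int q$ with mesh at most $\eps/B$. Since $q$ is monotone, \eqref{eq:balance} bounds their total by
\[
\frac{2C\eps u}{V}+\Lambda\,\frac{y_0^2-y(x_{k-1})^2}{2}+O(\eps^2d).
\]
For large $d$, the slots $k<s\le k+d$ contribute
\[
\frac12\Var(g)\,\delta_k^2\sum_{j=1}^\tau j^2+O(\eps^{5/3}d)
=(1+2\sigma)^2\Lambda\,\frac{y(x_{k-1})^2}{2}+O(\eps^{5/3}d),
\]
where we used $\Gamma_0^2=v\Var(g)$ and \eqref{eq:scales}. No other slot contributes. By \eqref{eq:const}, we obtain $D(Q_k\|\PP)\le dE$ for every $k>k_0$ and all large $d$, where
\[
E=\frac{2C}{V}(1-\theta)\eps+(1+2\sigma)^2\frac{\kappa\theta\eps^{4/3}}{(vV^2)^{1/3}}+O(\eps^{5/3}).
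\]

\emph{Growth of the backlog.} Suppose that $\overline E(\theta)>E$. We have $k_1-k_0\le1+(uC+BX)/(\eps q(X))$. So there is a $K$, independent of $d$, with $k_1-k_0+4dC/(\sigma\eps)+2\le Kd$. Take the codes and indices $k_0$ of Lemma~\ref{lem:com}. For large $d$, we have $\E_{Q_k}\ell_k\le\eps^2$ for all $k_0<k\le k_0+Kd$.

We claim that $Z_k\ge uC+Bx_k$ for $k_0\le k\le k_1$. At $k_0$ this says $Z_{k_0}\ge0$. If it holds at $k-1$, then \eqref{eq:rec} with $x=x_{k-1}$ gives
\[
Z_k\ge uC+Bx+\eps x^+y(x)-\eps+2\eps q(x)=uC+Bx+\eps q(x)\ge uC+Bx_k.
\]
Thus $Z_{k_1}\ge uC+BX$. From then on, \eqref{eq:rec} gives inductively
\[
Z_k-Z_{k-1}\ge(1+\sigma)\eps Xy(X)-\eps-\eps^2\ge\sigma\eps/4
\]
for small $\eps$. Hence $Z_k>dC$ for some $k\le k_0+Kd$, which is impossible. So $\overline E(\theta)\le E$, and letting $\sigma\to0$ after $\eps\to0$ proves \eqref{eq:conv}.

\emph{The case $\theta\ge1$.} Let $P'$ be the law of $S$ tilted by $e^{-\eta c(S)}$, with $\eta>0$ chosen so that $c(S)$ has mean $r-\eps^2$. Its divergence from the true law is the right side of \eqref{eq:conv2}. Let $Q_k$ give the law $P'$ to $S_{k+1},\dots,S_{k+d}$ and change nothing else. Define $Z_k\in[0,dC]$ by \eqref{eq:Z}.

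For $k<s<k+d$, the laws $Q_{k-1}$ and $Q_k$ differ up to slot $s$ only in $S_k$, and $k>s-\tau$. Lemma~\ref{lem:acc}(iii) gives $\E_{Q_k}A_{k-1}(s)\ge\E_{Q_{k-1}}A_{k-1}(s)$. Also $\E_{Q_{k-1}}A_{k-1}(k)\le r-\eps^2$. Lemma~\ref{lem:acc}(ii) then gives $Z_k\ge Z_{k-1}+\eps^2-\E_{Q_k}\ell_k$. If \eqref{eq:conv2} failed, Lemma~\ref{lem:com} would again force $Z_k>dC$.
\end{proof}

\section{HARQ: One Retransmission and a Blind Layer}\label{sec:harq}
The scheme sends most data without any redundancy and then retransmits slightly more than the receiver is missing. When the backlog is large, it sends a small share of the data blind, with redundancy given by Lemma~\ref{lem:airy}.

In this section $0<\theta\le1-\eps^{2/5}$. We fix $X>0$, and then take $\eps$ small, $d$ large and $n$ large, in that order. Let $H$ be a sufficiently large constant that depends only on the channel and $a_{\max}$.

\subsection{Queueing Model}
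\subsubsection*{Frames}
Put
\[
N=\lceil\eps^{-1/2}\rceil,\quad m=\lfloor d/N\rfloor,\quad b_1=\lceil\eps^{-1/3}\rceil,\quad b_2=\lceil\eps^{-1/12}\rceil,\quad R=\lceil\theta N\rceil+b_2.
\]
We group the slots into frames of $m$ slots and measure data in units of $nm$ bits. A frame then has mean capacity $C$. The states of frame $t$ are known to the transmitter at the start of frame $t+R$.

The packets arriving during frame $t-1$ form \emph{batch} $t$. Up to rounding, its size $r_t$ is the average of $m$ of the $a_k$, and $r_1=0$. Batch $t$ meets its deadlines if it is decoded by the end of frame $t+N-2$.

\subsubsection*{Layers}
We split channel uses into an upper and a lower layer according to a parameter $\pi\in[0,1]$. For erasures, the upper layer is a fraction $\pi$ of the channel uses and has rate $c_\pi(S)=\pi S$. For fading, it is a superposed signal with a fraction $\pi$ of the power. It is decoded first and has rate $c_\pi(S)=-\log_2(1-\pi g(S))$.

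In both cases the lower layer has rate $c-c_\pi$ once the upper layer is removed. Both rates are nondecreasing in $S$, so $c-c_\pi$ is a $1$-Lipschitz function of $c$. Also $c_\pi\ge\pi g$, and $c_\pi$ is proportional to $g$ up to a factor $1+O(\pi)$. Hence
\begin{equation}\label{eq:layers}
\Var(c-c_\pi)\le\Var c,\qquad \Var\big(c_\pi/\E c_\pi\big)=v+O(\pi)\quad(\pi\to0).
\end{equation}

\subsubsection*{Control functions}
Write $B=B_R$ and $\Lambda=\Lambda_R$. Define
\[
z_i=r(N-R-2b_i)\quad(i=1,2),\qquad z_3=z_2+BX.
\]
The assumption on $\theta$ gives $z_2>0$, and hence $R<N$. The level $z_1$ may be negative. Blind data use the weights $w_j=2j/(R(R+1))$ for $1\le j\le R$, which satisfy
\[
\sum_jw_j=1,\qquad \bar w:=\sum_j(j-1)w_j=\frac{2(R-1)}3,\qquad\frac1R\le\sum_jw_j^2\le\frac4{3R}.
\]
For $z\ge0$ and $x=(z-z_2)/B$, put $q_z=q(x)$ and
\[
\psi(z)=\frac{(z-z_2)^+}{\bar w},\quad
\mu(z)=\frac{\eps\bar w\,y(x)}{B},\quad
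b(z)=\begin{cases}b_1,&z\le z_1,\\ b_2,&z>z_1,\end{cases}\quad
\nu(z)=H\Big(\frac{\sqrt\eps}{b(z)}\Big)^{1/2}.
\]
Here $\psi$ is the amount sent blind and $\mu$ is its relative redundancy. A retransmission lasts $b$ frames and has relative redundancy $\nu$. On $[0,z_3]$,
\begin{equation}\label{eq:mupsi}
\mu(z)\psi(z)=\eps(1-q_z),\qquad\psi=O(\eps^{1/3}),\qquad\mu=O(\eps^{2/3}).
\end{equation}
Moreover, $\nu(z)=O(\eps^{5/12})$ for $z\le z_1$ and $\nu(z)=O(\eps^{7/24})$ for $z>z_1$.

\subsubsection*{Protocol}
The transmitter keeps a FIFO queue and a virtual backlog, again written $Z_t$, with $Z_t=0$ for $t\le1$. The \emph{load} of a transmission in a frame is the mean mutual information allotted to it there. At the start of frame $t$ the transmitter acts as follows, with $\psi,\mu,b,\nu$ evaluated at $Z_t$.
\begin{enumerate}
\item It computes the \emph{demand}
\[
J_t=(r_t-r)^++(1+\nu)\,e_{t-R},
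\]
where $e_{t-R}$ is the deficit defined in step 4. Variables with nonpositive indices are zero. The demand is \emph{accepted} if $Z_t+J_t\le z_3$ and $J_{t-N+1}+\dots+J_t\le H$. Put $\hat J_t=J_t$ in that case and $\hat J_t=0$ otherwise.
\item If the demand is accepted, batch $t$ joins the queue. Incremental redundancy for chunk $t-R$, with total load $(1+\nu)e_{t-R}$, is scheduled evenly over frames $t,\dots,t+b-1$. If the demand is rejected, the batch is cut to size at most $r$ before it joins, and nothing is retransmitted. In both cases a batch smaller than $r$ is padded to size $r$.
\item \emph{Blind block} $t$, of nominal size $\psi$, is taken from the head of the queue. It is given load $(1+\mu)\psi w_j$ in frame $t+j-1$, for $1\le j\le R$.
\item Let $\rho_t$ and $\beta_t$ be the total retransmission and blind loads in frame $t$. \emph{Chunk} $t$, of nominal size $h_t=C-\rho_t-\beta_t$, is taken from the queue and sent in this frame with load $h_t$. Its \emph{deficit} $e_t$ is the positive part of $h_t$ minus the mutual information it actually receives in the frame.
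\item It sets $Z_{t+1}=(Z_t+\hat J_t-\eps q_{Z_t}+3\eps^2)^+$.
\end{enumerate}
A block or chunk of nominal size $h$ takes $(h-\eps^2)^+$ from the queue, rounded down to whole bits. Dummy bits are used if the queue is short.

The loads are realised as follows. Retransmissions occupy a fraction $\rho_t/C$ of every slot of the frame. The rest carries two layers, with $\pi_t$ chosen so that $(1-\rho_t/C)\E c_{\pi_t}=\beta_t$. The blind blocks use the upper layer, and the chunk uses the lower layer, whose mean rate is then $h_t$. Within each slot, the retransmissions divide their channel uses in proportion to their loads, and so do the blind blocks. The receiver can compute the whole schedule.

\subsection{Wait Delay}
\begin{lemma}\label{lem:wait}
For small $\eps$ and large $n$, the following hold on every sample path. The protocol is well defined, with $0\le Z_t\le z_3$ and $\pi_t=O(\eps^{1/3})$. All scheduled transmissions needed to decode the queued data of batch $t$ end by frame $t+N-2$.
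\end{lemma}
\begin{proof}
Since $\eps q(X)\ge3\eps^2$, the acceptance rule keeps $Z_t\le z_3$. The accepted demands in any $N$ consecutive frames total at most $H$, by the rule applied to the last of them. Therefore $\rho_t\le H/b_2=o(1)$, and
\begin{equation}\label{eq:slow}
|Z_t-Z_{t'}|\le H+1\qquad\text{for }|t-t'|\le N.
\end{equation}
By \eqref{eq:mupsi}, $\beta_t=O(\eps^{1/3})$. Hence $\pi_t$ exists and is $O(\eps^{1/3})$, and $h_t=C-o(1)$.

Let $G_t$ be the queue content just before frame $t$. Let $U_t$ be the load already scheduled at that moment for frames $t$ and later. Retransmissions contribute at most $H$ to $U_t$. Blind blocks contribute
\[
\sum_{i=1}^{R-1}\big(1+\mu(Z_{t-i})\big)(Z_{t-i}-z_2)^+\cdot\frac1{\bar w}\sum_{j>i}w_j.
\]
The last factors sum to one over $i$, and $\mu(z)(z-z_2)^+\le\bar w\eps\le1$. By \eqref{eq:slow},
\begin{equation}\label{eq:U}
U_t=(Z_t-z_2)^++O(1).
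\end{equation}

If $G_{t+1}>0$, no dummy bits were needed in steps 3 and 4 of frame $t$. The two guards $\eps^2$ and the rounding then cost at most $3\eps^2$, and
\[
(G_{t+1}+U_{t+1})-(G_t+U_t)\le r+\hat J_t+\mu\psi-C+3\eps^2=\hat J_t-\eps q_{Z_t}+3\eps^2\le Z_{t+1}-Z_t.
\]
If $G_{t+1}=0$, then $G_{t+1}+U_{t+1}-Z_{t+1}\le O(1)$ by \eqref{eq:U}. So $G_t+U_t-Z_t\le O(1)$ for all $t$, and \eqref{eq:U} gives $G_t\le\min(Z_t,z_2)+O(1)$.

Let $b=b(Z_{t+R})$. By \eqref{eq:slow} and the definitions of $z_1$ and $z_2$,
\[
G_t\le r(N-R-2b)+O(1)\le r(N-R-b-1).
\]
Every batch joins the queue with size at least $r$. The data taken in frame $t$ thus come from batches $t'\ge t-(N-R-b-1)$. The retransmission for chunk $t$ ends by frame $t+R+b-1\le t'+N-2$. Every blind block present in frame $t$ ends earlier, by frame $t+R-1$.
\end{proof}

\subsection{Delay Violation Probability}
Say that frame $t$ \emph{fails} if any of the following happens:
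\begin{itemize}
\item its demand is rejected;
\item the retransmission it starts receives mutual information less than $e_{t-R}$;
\item blind block $t$ receives mutual information less than $\psi(Z_t)$.
\end{itemize}
Define
\[
\eta(z)=\frac{2\eps q_z(1-\sqrt\eps)}{V(1+\nu(z))^2},\qquad\Phi(z)=\int_0^z\eta,\qquad L=\Phi(z_3).
\]
The function $\eta$ is positive and nonincreasing, so $\Phi$ is increasing and concave. Since $z_3\le2CN$, we have $L\le K_0\sqrt\eps$ with $K_0=8C/\Var c$.

\begin{lemma}\label{lem:fail}
For small $\eps$ and large $m$, every frame fails with probability at most $K_N\exp(-m(L-O(\eps^2)))$, where $K_N$ depends only on $N$.
\end{lemma}
\begin{proof}
If $\xi$ has mean zero and $\xi\le M$, then $e^x\le1+x+x^2e^{x^+}/2$ gives
\begin{equation}\label{eq:mgf}
\ln\E e^{\lambda\xi}\le\tfrac12\lambda^2e^{\lambda M}\Var\xi\qquad(\lambda\ge0).
\end{equation}

\emph{Virtual backlog.} Let $\mathcal F_t$ be generated by the sizes in batches up to $t-1$ and the states in frames up to $t-R-1$. It determines $Z_t$, the earlier demands, and the schedule of frame $t-R$. Given $\mathcal F_t$, the variables $(r_t-r)^+$ and $e_{t-R}$ are independent. Each is either zero or the positive part of an average of $m$ centred i.i.d.\ variables. These are bounded above by $a_{\max}$ and $C$, and their variances are at most $\Var a$ and $\Var c$ by \eqref{eq:layers}. Using $e^{x^+}\le1+e^x$ and \eqref{eq:mgf}, with $M=a_{\max}+2C$,
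\begin{equation}\label{eq:J}
\E[e^{m\lambda J_t}\mid\mathcal F_t]\le4\exp\Big(\frac m2\lambda^2V(1+\nu(Z_t))^2e^{\lambda M}\Big).
\end{equation}
Write $\eta=\eta(Z_t)$ and $q=q_{Z_t}$. Concavity gives
\[
e^{m\Phi(Z_{t+1})}\le1+\exp\big(m\Phi(Z_t)+m\eta(J_t-\eps q+3\eps^2)\big).
\]
By \eqref{eq:J}, the conditional mean of the last term is at most
\[
4e^{m\Phi(Z_t)}\exp\Big(m\eta\eps q\big[(1-\sqrt\eps)e^{\eta M}-1+3\eps/q\big]\Big).
\]
As $\eta=O(\eps)$ and $q\ge q(X)$, the bracket is at most $-\sqrt\eps/2$. For large $m$, the whole expression is thus at most $\frac12e^{m\Phi(Z_t)}$. By induction,
\begin{equation}\label{eq:moment}
\E e^{m\Phi(Z_t)}\le2\qquad\text{for all }t.
\end{equation}

\emph{Rejection.} Concavity, \eqref{eq:J} and \eqref{eq:moment} give
\[
\PP(Z_t+J_t>z_3)\le e^{-mL}\,\E e^{m\Phi(Z_t)+m\eta J_t}\le8e^{-m(L-O(\eps^2))}.
\]
Applying \eqref{eq:J} $N$ times with $\lambda=\sqrt\eps$ gives
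\[
\PP(J_{t-N+1}+\dots+J_t>H)\le4^Ne^{-m(H-2V)\sqrt\eps}\le4^Ne^{-mL}
\]
when $H\ge K_0+2V$.

\emph{Retransmission.} It falls short only if the average of $c(S_s)$ over its $bm$ slots is below $C/(1+\nu)$. These states are independent of $b$ and $\nu$. By \eqref{eq:mgf} and the Chernoff bound, the probability is at most
\[
\exp\Big(-\frac{mb\,C^2\nu^2}{12\Var c}\Big)=\exp\Big(-\frac{mH^2C^2\sqrt\eps}{12\Var c}\Big)\le e^{-mL}
\]
for large $H$.

\emph{Blind block.} Condition on all packet sizes and on the states before frame $t$. Suppose that $x=(Z_t-z_2)/B>0$, since otherwise the block is empty. Let $\bar g_i$ be the average of $c_{\pi_i}(S_s)/\E c_{\pi_i}$ over frame $i$. The block receives $(1+\mu)\psi\sum_jw_j\bar g_{t+j-1}$, so it falls short only if
\[
\sum_{j=1}^Rw_j(1-\bar g_{t+j-1})>\frac\mu{1+\mu}.
\]
Each $\pi_i$ is determined before frame $i$. We can therefore apply \eqref{eq:mgf} and \eqref{eq:layers} frame by frame, with Chernoff parameter $m\lambda$ and $\lambda=\mu/(v\sum_jw_j^2)$. Since $\lambda w_j\le2\mu/v=o(1)$, the conditional probability is at most $e^{-mI}$, where
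\[
I=(1-o(1))\frac{\mu^2}{2v\sum_jw_j^2}\ge(1-o(1))\frac{\eps^2R^3y(x)^2}{6vB^2}=(1-o(1))\,\Lambda\,\frac{y(x)^2}2.
\]
Here we used $R\ge b_2\to\infty$ and \eqref{eq:scales}. On the other hand, \eqref{eq:balance} gives
\[
L-\Phi(Z_t)\le\Lambda\int_x^Xq=\Lambda\,\frac{y(x)^2-y(X)^2}2.
\]
As $y(X)>0$, we have $I\ge L-\Phi(Z_t)$ for small $\eps$. By \eqref{eq:moment}, the block falls short with probability at most $2e^{-mL}$.
\end{proof}

\begin{theorem}\label{thm:main}
As $\eps\to0$, uniformly over $0<\theta\le1-\eps^{2/5}$,
\[
\underline E(\theta)=F(\eps,\theta)+o(\eps^{4/3})\qquad\text{and}\qquad\overline E(\theta)=F(\eps,\theta)+o(\eps^{4/3}).
\]
In particular, this holds for every fixed $\theta\in(0,1)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:conv}, it remains to bound $\underline E(\theta)$ from below.

\emph{Coding.} Give every block and chunk an independent random codebook. A retransmission consists of further symbols of the chunk's codeword. The symbols are uniform bits for erasures. For fading they are Gaussian, with total power $1-n^{-1/3}$. A slot that would violate the power constraint is left blank, which has probability $o(1)$ as $n\to\infty$.

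The receiver decodes each blind block on its own, treating the lower layer as noise. It decodes chunk $t$ after removing the blind blocks present in frame $t$, and uses the retransmission as well. Neither step needs any other chunk, so errors do not propagate.

Suppose that none of the frames $t-N,\dots,t+N$ fails. Then batch $t$ is queued in full. Every codeword needed for it ends in time by Lemma~\ref{lem:wait}. Each one that carries data receives mutual information at least $\eps^2$ above its payload.

Given the states and sizes, the threshold decoding bound \cite[Thm.~2]{ppv} shows that a random code with $\ell$ payload bits has error probability at most
\[
\PP(\imath\le\ell+nm\eps^2/2)+2^{-nm\eps^2/2},
\]
where $\imath$ is the information density. It is a sum of $O(n)$ independent terms whose variances are bounded uniformly in the states. Rounding and the power back-off change its mean by $o(n)$ in probability, uniformly in $t$. By Chebyshev's inequality, decoding errors add $o(1)$ to the error probability of the batch as $n\to\infty$. Lemma~\ref{lem:fail} now gives
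\[
\dvp^*(d,\lceil\theta d\rceil)\le(2N+1)K_N\,e^{-m(L-O(\eps^2))}.
\]
Letting $d\to\infty$, we obtain $\underline E(\theta)\ge L/N-O(\eps^2)$.

\emph{Value of $L$.} We have $z_2=C(1-\theta)N-O(\eps^{-1/12})$. The bounds on $\nu$ give
\[
\int_0^{z_2}\nu=O(N\eps^{5/12}+b_1\eps^{7/24})=O(\eps^{-1/12}).
\]
Since $q_z=1$ for $z\le z_2$, it follows that
\[
\frac{\Phi(z_2)}N=\frac{2C}V(1-\theta)\eps-O(\eps^{17/12}).
\]
By \eqref{eq:balance}, \eqref{eq:const} and $R\ge\theta N$,
\[
\frac{L-\Phi(z_2)}N=(1-o(1))\frac\Lambda N\cdot\frac{y_0^2-y(X)^2}2
\ge(1-o(1))\Big(1-\frac{y(X)^2}{y_0^2}\Big)\frac{\kappa\theta\eps^{4/3}}{(vV^2)^{1/3}}.
\]
Add the two displays, note that $17/12>4/3$, and let $X\to\infty$ after $\eps\to0$.
\end{proof}

\section{Numerical Evaluation}\label{sec:num}
The result can be read as an effective deadline. By \eqref{eq:F} with $\tau=\theta d$,
\[
d\,F(\eps,\theta)=\frac{2C\eps}V\Big(d-\tau+\chi\,\tau\,(\eps/C)^{1/3}\Big),\qquad
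\chi=\frac\kappa2\Big(\frac V{vC^2}\Big)^{1/3}.
\]
The factor $2C\eps/V$ is the leading term of the exponent when the latency is negligible. For erasures with constant arrivals it equals $2\eps/p$, in agreement with the focusing bound \cite{sahai}. The last RTT counts only with the weight $\chi(\eps/C)^{1/3}$.

Table~\ref{tab} gives $\chi$ in the limit $\eps\to0$. The fading rows use Rayleigh fading at $10$\,dB, the default in \cite{source}, for which $\Var c/C^2\approx0.205$ and $v\approx0.0616$. The entries are values of the asymptotic coefficient. They are not simulations or estimates for a finite deadline.

\begin{table}[h]
\centering
\caption{Weight of the last RTT.}\label{tab}
\begin{tabular}{|l|l|c|c|}
\hline
Channel&Arrivals&$V/(vC^2)$&$\chi$\\\hline
Erasure, any $p$&Constant&1&0.453\\
Erasure, any $p$&Bernoulli, one-slot packets&2&0.571\\
Rayleigh, 10 dB&Constant&3.32&0.68\\
Rayleigh, 10 dB&Bernoulli, probability $1/3$&35.8&1.49\\\hline
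\end{tabular}
\end{table}

Conventional ARQ makes at most $\lceil d/\tau\rceil$ one-slot attempts. On the erasure channel it loses each packet with probability at least $p^{\lceil d/\tau\rceil}$, so its exponent at a fixed $\theta$ is zero. By Theorem~\ref{thm:main}, the optimum retains the fraction $1-\theta$ of the latency-free exponent as $\eps\to0$.

The exponent also changes sharply as the RTT reaches the deadline. At $\theta=1-\eps^{2/5}$ the first term of $F$ is negligible, and the exponent is asymptotic to $\kappa\eps^{4/3}/(vV^2)^{1/3}$. At $\theta=1$ it is $O(\eps^2)$ by \eqref{eq:conv2}. Feedback that arrives in a vanishing final part of the deadline thus improves the exponent by an unbounded factor.

\section{Conclusion}\label{sec:end}
We determined the first two terms of the optimal DVP exponent near capacity for i.i.d.\ erasure and block-fading channels, when the RTT is a fixed fraction of the deadline. To first order, every code loses one RTT and no more need be lost. At the order $\eps^{4/3}$, the best use of the last RTT is a blind layer whose redundancy follows an Airy profile. Further retransmissions and arbitrary coding across packets improve neither term.

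The converse holds for every slot length, while the scheme needs long slots and state feedback. We have not determined the exponent at a fixed gap to capacity, or its order throughout the range $1-\eps^{2/5}<\theta<1$. The optimum with short slots, or with one-bit feedback over fading channels, also remains open.

\end{document}
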